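# The price of universality in learning Hölder functions from exact and low-noise data

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the estimation of a function in the unit ball of the Hölder space $C^s$ on a cube in $\mathbb R^d$ from its values at $m$ independent random points. The values are exact or carry Gaussian noise of known level, and the distribution $\rho$ of the points is arbitrary. An algorithm that does not use $\rho$ is compared, measure by measure, with the best algorithm designed for $\rho$. For exact data and non-integer $s$, we determine the factor that it must lose in mean square $L_2(\rho)$ error: it is of order $1$ if $s<1$ or $d=1$, and of order $m$ otherwise. For all $s>1$ and $d\ge2$, no prescribed number of additional exact observations removes this loss, and a polynomial loss persists under polynomially small noise. For non-integer $s$ we also prove two positive results for every measure. The first is a formula for the minimax risk at every noise level, up to a factor $\log m$. The second says that, for exact data and a fixed failure probability at a random test point, interpolation is optimal up to constant factors in the error and in that probability.

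## 1 Introduction

Our subject is the cost of not knowing the distribution of the inputs when a smooth function is learned from accurate data. Let $X=[-1,1]^d$ and let $\rho$ be a Borel probability measure on $X$. We observe $\mathbf z=(x_i,y_i)_{i=1}^m$, where
$$y_i=f(x_i)+\sigma\varepsilon_i .\tag{1.1}$$
The $x_i$ have law $\rho$, the $\varepsilon_i$ are standard normal, and all are independent. The noise level $\sigma\ge0$ is known. The case $\sigma=0$ is that of *exact data*. Throughout, $x_0$ is a further independent point with law $\rho$.

Given $s>0$, put $K:=\lceil s\rceil-1$ and, for functions on $\mathbb R^d$,
$$\|f\|_s:=\max\Big\{\max_{|\gamma|\le K}\|\partial^\gamma f\|_\infty,\ \max_{|\gamma|=K}\sup_{x\ne x'}\frac{|\partial^\gamma f(x)-\partial^\gamma f(x')|}{|x-x'|^{s-K}}\Big\}.$$
Our prior is $f\in F:=\{f:\|f\|_s\le1\}$. Piecewise constants approximate this class at the optimal order when $s\le1$, whereas $s>1$ calls for polynomials of higher degree.

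For an estimator $A$ we define
$$R(A,\rho):=\sup_{f\in F}\mathbb E\|f-A(\mathbf z)\|_{L_2(\rho)}^2,\qquad R_m(\rho,\sigma):=\inf_A R(A,\rho).\tag{1.2}$$
The infimum is taken with $\rho$ fixed, so $R_m(\rho,\sigma)$ is the best risk available to someone who knows $\rho$. The *price of universality* is
$$\Pi(m,\sigma):=\inf\{M:\ \text{some }A\text{ satisfies }R(A,\rho)\le M\,R_m(\rho,\sigma)\text{ for every }\rho\}.\tag{1.3}$$

Binev, Cohen, Dahmen, DeVore and Temlyakov [3] showed that piecewise constant least squares attains near-optimal rates with high probability for every $\rho$. The sequel [4] showed that this fails for higher degree, because of rare points far from the bulk of the measure. That failure belongs to a particular method. For a single linear space, other estimators are near-optimal with high probability [19]. This leaves the question of whether higher order is an obstacle to universality for *all* methods.

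For noise of fixed size, rates adapted to the measure are known under structural hypotheses on it; see [11, 15, 22]. For Hilbert balls there are much more general results [18, 20]. For exact data, rates were obtained in [1, 14, 16], under regularity assumptions on the design when $s>1$. The dependence on $\sigma$ was determined in [6] for a regular grid. Knowledge of the design is known to help in certain semiparametric problems [21] and for specially constructed concept classes [12]. None of these works determines (1.2) or (1.3) for general measures and small noise.

Our main result is that, for non-integer $s$,
$$\Pi(m,0)\asymp\begin{cases}1,& s<1\text{ or }d=1,\\ m,& s>1\text{ and }d\ge2.\end{cases}\tag{1.4}$$
Thus, in several variables, the distinction between constants and higher degree polynomials is a property of the learning problem itself. The upper bounds are proved in §2 and hold at every noise level.

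The lower bound is proved in §3, for all $s>1$ and $d\ge2$. For exact data it holds even if the universal algorithm receives any prescribed number of additional observations. It also gives a loss of a full power of $m$, along a subsequence, for a measure and a function that do not depend on $m$. A smaller polynomial loss remains when the noise is polynomially small.

In §4 we prove two results for arbitrary measures and non-integer $s$. The first determines $R_m(\rho,\sigma)$ up to a factor $\log(m+1)$. The second shows that, for exact data, the loss in (1.4) is caused by rare events. If an estimator that knows $\rho$ has error at most $t$ at $x_0$ with probability $1-\epsilon$, then interpolation has error at most $Ct/\sqrt\epsilon$ with probability $1-4\epsilon$.

We do not treat integer $s$ in the positive results, and we do not find the exact order of $\Pi(m,\sigma)$ at intermediate noise levels. Unless stated otherwise, the constants $c,C>0$ and those implied by $\lesssim$ and $\asymp$ depend only on $s$ and $d$.

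## 2 Approximating the regression function: general strategies

In this section $s$ is not an integer.

### 2.1 Multiscale piecewise polynomials

Fix a smooth, compactly supported $\theta\ge0$ with $\sum_{k\in\mathbb Z^d}\theta(\cdot-k)=1$, and put $\theta_{j,k}(x):=\theta(2^jx-k)$. We use the dictionary
$$\varphi_\nu(x):=c_*2^{-js}\,\theta_{j,k}(x)\,\theta_{j-1,k'}(x)\,(2^jx-k)^\gamma,\qquad \nu=(j,k,k',\gamma),$$
where $j\ge0$, $|\gamma|\le K+d$, and functions that vanish identically are omitted. For a sequence $a=(a_\nu)$ we write $Sa:=\sum_\nu a_\nu\varphi_\nu$.

Let $p_{j,k}$ be any polynomials of degree at most $K+d$, with $p_{-1,k}=0$. Then
$$\sum_k\theta_{J,k}\,p_{J,k}=\sum_{j=0}^J\sum_{k,k'}\theta_{j,k}\,\theta_{j-1,k'}\,(p_{j,k}-p_{j-1,k'}).\tag{2.1}$$
Each term on the right is a combination of boundedly many $\varphi_\nu$. Its coefficients are at most $C2^{js}$ times the maximum of $|p_{j,k}-p_{j-1,k'}|$ on the support of $\theta_{j,k}$.

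**Lemma 2.1** *If $c_*=c_*(s,d)>0$ is small enough, the following hold.*

(i) $\|Sa\|_s\le\|a\|_{\ell_\infty}$.

(ii) *If $\Phi$ takes values in a Hilbert space and $\|\Phi\|_s\le1$, then $\Phi=\sum a_\nu\varphi_\nu$ with $\|a_\nu\|\le C$.*

(iii) *Let $g$ be supported in the unit ball, with derivatives up to order $K+d+1$ bounded by $1$. For $0<r\le1$ and any $x$, we have $r^sg((\cdot-x)/r)=Sa$ with $\|a\|_{\ell_2}\le C$.*

**Proof:** In (i), the derivatives of order $l\le K+1$ of the sum over level $j$ are at most $Cc_*2^{j(l-s)}\|a\|_{\ell_\infty}$. These bounds are summable for $l\le K$. The Hölder condition follows from
$$\sum_j2^{j(K-s)}\min\{1,2^jh\}\lesssim h^{s-K},$$
which holds because $K<s<K+1$.

For (ii), apply (2.1) to the Taylor polynomials of degree $K$ at the points $2^{-j}k$, and let $J\to\infty$.

For (iii), choose $j_0\ge 0$ with $2^{-j_0}\asymp r$. Take $p_{j,k}=0$ for $j<j_0$, and take Taylor polynomials of degree $K+d$ for $j\ge j_0$. Level $j$ has $O(2^{(j-j_0)d})$ nonzero coefficients. Each is $O(2^{-(j-j_0)(K+d+1-s)})$, so their squares have a bounded sum. $\square$

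The next lemma is the main tool. On a finite set, only as many terms are needed as there are points, however many scales these points occupy. It is a variant of Whitney's construction. The counting is that of well-separated pair decompositions [5], used for interpolation in [10].

**Lemma 2.2** *Let $Z\subset X$ have $N$ points. There is a linear map $T_Z$ from $C^s$ to sequences supported on a fixed set of at most $CN$ indices, such that*
$$ST_Zf=f\ \text{ on }Z,\qquad \|T_Zf\|_{\ell_\infty}\le C\|f\|_s .$$
*Each coordinate of $T_Zf$ depends only on the derivatives of $f$ of order at most $K$ at two points of $Z$.*

**Proof:** Put $Z_j=\emptyset$ for $j<0$. For $j\ge0$, let $Z_j$ be a maximal $2^{-j}$-separated subset of $Z$ containing $Z_{j-1}$. Call $(j,k)$ active if $\theta_{j,k}$ is nonzero somewhere on $Z$. For active $(j,k)$ with $j\ge0$, choose $z_{j,k}\in Z_j$ within distance $C2^{-j}$ of $2^{-j}k$. Let $p_{j,k}$ be the Taylor polynomial of $f$ of degree $K$ at $z_{j,k}$.

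For large $J$, the left side of (2.1) equals $f$ on $Z$. On the right, only terms with both pairs active matter on $Z$, and we let $T_Zf$ be their coefficients. These are $O(\|f\|_s)$ by Taylor's theorem.

There are $O(1)$ terms with $j=0$. A term with $j\ge1$ vanishes unless $z_{j,k}\ne z_{j-1,k'}$. In that case these are distinct points of $Z_j$ at distance $O(2^{-j})$. For a suitable constant $j_*$, they cannot both lie in $Z_{j-j_*}$. Charge the term to one that does not. A point lies in $Z_j\setminus Z_{j-j_*}$ for at most $j_*$ values of $j$, and it is charged $O(1)$ times for each. $\square$

### 2.2 A universal algorithm for learning

For $\mathbf x=(x_0,\dots,x_m)$ and $w\in\mathbb R^m$, put $L_wg:=g(x_0)-\sum_{i=1}^m w_ig(x_i)$ and
$$\omega(\mathbf x)^2:=\min_w\Big\{\sup_{f\in F}(L_wf)^2+\sigma^2|w|^2\Big\}.\tag{2.2}$$

**Algorithm:** *Given $\mathbf z$ and a point $x_0$, take the minimizer $w$ of least norm in (2.2) and set $A^*(\mathbf z)(x_0):=\sum_iw_iy_i$.*

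This is the classical linear method of optimal recovery [7], and it makes no use of $\rho$. Its weights are Borel in $\mathbf x$, being limits of the continuous minimizers obtained by adding $\eta|w|^2$ and letting $\eta\downarrow0$. Given $\mathbf x$, its mean square error is at most $\omega^2$. By the minimax theorem,
$$\omega\le\inf_w\Big\{\sup_{f\in F}L_wf+\sigma|w|\Big\}=\max\Big\{f(x_0):f\in F,\ \sum_{i=1}^mf(x_i)^2\le\sigma^2\Big\},\tag{2.3}$$
with equality throughout if $\sigma=0$. For exact data, any interpolant in $F$ therefore has error at most $2\omega$. Our estimates for $A^*$ then apply to it as well; see [2] for such methods.

We compare $\omega$ with its Hilbertian analogue
$$\lambda(\mathbf x)^2:=\min_w\Big\{\sum_\nu(L_w\varphi_\nu)^2+\sigma^2|w|^2\Big\}.\tag{2.4}$$
Write $Sa(x_0)=L_w(Sa)+\sum w_iSa(x_i)$, with $w$ a minimizer in (2.4). The Cauchy–Schwarz inequality gives
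$$\|a\|_{\ell_2}\le M\ \text{ and }\ \sum_{i=1}^m Sa(x_i)^2\le M^2\sigma^2\quad\Longrightarrow\quad|Sa(x_0)|\le2M\lambda .\tag{2.5}$$

### 2.3 Estimates in expectation

**Theorem 2.3** *Let $s$ be a non-integer. For every $\rho$, $m\ge1$ and $\sigma\ge0$,*
$$R(A^*,\rho)\le C\,m\,R_m(\rho,\sigma).$$
*If $s<1$ or $d=1$, the factor $m$ can be omitted.*

We need a lower bound valid for all estimators. Let $\zeta=(\zeta_\nu)$ have independent entries with density $\cos^2(\pi t/2)$ on $[-1,1]$. Then $S\zeta\in F$ by Lemma 2.1.

The square root of this density has a derivative of $L_2$ norm $\pi/2$. For the normal density the corresponding number is $1/2$. Squared Hellinger distances are subadditive over products, and the Hellinger distance dominates total variation. Hence, for every square summable vector $v$,
$$d_{TV}\big((\zeta,\varepsilon),\,(\zeta,\varepsilon)+v\big)\le\tfrac\pi2\|v\|_{\ell_2}.\tag{2.6}$$

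**Lemma 2.4** *If $f=S\zeta$, then for every estimator $A$ and every $\mathbf x$,*
$$\mathbb P\{|A(\mathbf z)(x_0)-f(x_0)|\ge\lambda/10\mid\mathbf x\}\ge1/3 .$$

**Proof:** Assume $\lambda>0$. Let $w$ minimize (2.4) and put $r_\nu:=L_w\varphi_\nu$. The normal equations say that $Sr(x_i)=\sigma^2w_i$ for $i\ge1$. It follows that $Sr(x_0)=\|r\|^2_{\ell_2}+\sigma^2|w|^2=\lambda^2$.

Translate $(\zeta,\varepsilon)$ by $(r,-\sigma w)/(5\lambda)$, a vector of length $1/5$. The data do not change, while $f(x_0)$ moves by $\lambda/5$. The event that the error is less than $\lambda/10$ is thus disjoint from its translate. By (2.6), its probability is at most $(1+\pi/10)/2<2/3$. $\square$

**Proof of Theorem 2.3:** We have $R(A^*,\rho)\le\mathbb E\omega^2$, and Lemma 2.4 gives $R_m(\rho,\sigma)\ge\mathbb E\lambda^2/300$. Let $f$ attain the maximum in (2.3), and let $Z=\{x_0,\dots,x_m\}$. Applying (2.5) to $a=T_Zf$ gives $\omega\lesssim\sqrt m\,\lambda$. This proves the first claim.

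For the second claim we may assume $f(x_0)>0$. It suffices to find a bounded multiple $g$ of a function as in Lemma 2.1(iii) such that
$$g(x_0)=f(x_0),\qquad |g(x_i)|\le C|f(x_i)|\quad(i\ge1).\tag{2.7}$$
Indeed, (2.5) then gives $\omega\lesssim\lambda$.

If $s<1$, then $f\ge f(x_0)/2$ on the ball of radius $(f(x_0)/2)^{1/s}$ about $x_0$. A bump of height $f(x_0)$ on this ball satisfies (2.7).

Now let $d=1$. Choose $r\in(0,1]$ so that $u(t):=r^{-s}f(x_0+rt)$ satisfies $\max_{k\le K}|u^{(k)}(0)|=1$. There are $k\le K$ and an interval $I=[-c,c]$, with $c\le1/2$, on which $|u^{(k)}|\ge1/2$ and $|u|\le C$. We claim that for distinct $t_0,\dots,t_K\in I$, with Lagrange polynomials $\ell_i$,
$$|u(0)|\le C\sum_i|\ell_i(0)|\,|u(t_i)|.\tag{2.8}$$
This is trivial if $0$ is a node. Otherwise put $W=\prod|t_i|$ and $D=\max|t_i|$. In terms of divided differences, the interpolation error at $0$ is $W\,|u[0,t_0,\dots,t_K]|$. This is at most $W/D$, because $u^{(K)}$ oscillates by at most $1$ on $I$. On the other hand, since $|t_i-t_l|\le1$,
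$$\sum_i|\ell_i(0)||u(t_i)|\ge\frac WD\sum_i\frac{|u(t_i)|}{\prod_{l\ne i}|t_i-t_l|}\ge\frac WD\,|u[t_0,\dots,t_k]|\ge\frac{W}{2\,k!\,D}.$$
This proves (2.8).

Let $Y$ consist of the points $(x_i-x_0)/r$, $i\ge1$, that lie in $I$, together with $K+1$ equispaced points of $I$. Consider polynomials $Q$ of degree at most $K$. By linear programming duality, the maximum of $Q(0)$ subject to $|Q|\le|u|$ on $Y$ equals the minimum of $\sum_{t\in Y}|b_t||u(t)|$ over all formulas $Q(0)=\sum_tb_tQ(t)$ that are exact for these polynomials. A basic optimal solution uses at most $K+1$ nodes, so it is a Lagrange formula.

By (2.8), there is therefore a $Q$ with $Q(0)=u(0)$ and $|Q|\le C|u|$ on $Y$. The equispaced points show that its coefficients are bounded. Take a smooth $\chi$ supported in $I$ with $0\le\chi\le1=\chi(0)$. Then $g=r^s(Q\chi)((\cdot-x_0)/r)$ satisfies (2.7). $\square$

## 3 A counterexample

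We now show that the factor $m$ cannot be avoided by any algorithm. In this section $d\ge2$, $s>1$ may be an integer, and $\alpha:=\min\{s-1,1\}$.

**Theorem 3.1** *Let $s>1$ and $d\ge2$.*

(i) *Let $m\ge2$ and $n\ge1$. For every estimator $A$ based on $n$ exact observations, there is a finitely supported $\rho$ with $R(A,\rho)>0$ and*
$$R(A,\rho)\ge c\,m\,R_m(\rho,0).$$

(ii) *There is $m_0=m_0(s,d)$ with the following property. For every small $\epsilon>0$ there is a finite family of measures, each with $R_{m_0}(\rho,0)\le\epsilon$, such that any one estimator needs at least $c/\epsilon$ exact observations to have risk at most $\epsilon$ on all of them.*

(iii) *For all $m\ge1$ and $\sigma>0$, we have $\Pi(m,\sigma)\ge c\min\{m,1/\sigma\}^{c}$.*

Part (i) with $n=m$ and Theorem 2.3 together give (1.4).

As in [4], the risk will be decided at a rare point far from the rest of the measure. Predicting there requires a transversal derivative. We arrange that the sample carries information on this derivative which can be read only by someone who knows $\rho$. This use of a known design resembles that in [21].

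Write $(u,v)$ for the first two coordinates and set the others to zero. Fix integers $B,J\ge1$, masses $p,q\in(0,1/4]$ and lengths $0<L\le\delta\le1$. For $1\le b\le B$ and $1\le j\le J$, put
$$o_b:=(b-1)L/B,\qquad h_j:=4^{-j}L/B,\qquad u_{b,j}:=o_b+h_j,\qquad\eta:=h_J/K .$$
Given signs $\xi=(\xi_{b,j})$, the measure $\rho_\xi$ has three kinds of atoms.

- The point $x^*=(0,\delta)$ has mass $q$.
- Each *site* $(b,j)$ consists of a *base* $(u_{b,j},0)$ and a *satellite* $(u_{b,j},\xi_{b,j}h_j^s)$. Each of these has mass $p/(2BJ)$.
- The *anchors* $(o_b-i\eta,0)$, $0\le i\le K$, share the remaining mass equally.

**Lemma 3.2** *If $m\ge2$ and $\sigma\le\eta^s$, then for every $\xi$,*
$$R_m(\rho_\xi,\sigma)\lesssim q\delta^2\Big(\frac1{mp}+\frac{B^2}m+\delta^{2\alpha}\Big)+\Big(q+\frac{BJ}m\Big)L^2+q^m.\tag{3.1}$$
*If $nq\le1/4$ and $n^2p^2\le BJ/2$, then every estimator $A$ based on $n$ observations satisfies*
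$$\max_\xi R(A,\rho_\xi)\ge c\,q\delta^2 .\tag{3.2}$$

**Proof:** There are three steps.

**1. The derivative, when $\xi$ is known.** Split the sample into two halves. Let $\mathcal A$ be the event that every anchor occurs in the first half. Then $\mathbb P(\mathcal A^c)\lesssim Be^{-cm/B}\lesssim B^2/m$.

On $\mathcal A$, let $Q_b(u)$ be the polynomial of degree at most $K$ that interpolates the first responses at the anchors with index $b$. These responses differ from the Taylor polynomial of $f(\cdot,0)$ at $o_b$ by $O(\eta^s)$ in root mean square. The Lagrange weights at $u_{b,j}$ are $O((h_j/\eta)^K)$, and $\eta^{s-K}h_j^K\le h_j^s$. Hence
$$\mathbb E\big[|Q_b(u_{b,j})-f(u_{b,j},0)|^2;\mathcal A\big]\lesssim h_j^{2s}.\tag{3.3}$$

For an observation $(x,y)$ in the second half, put
$$U:=\pm\frac{2\,\xi_{b,j}}{p\,h_j^s}\,\big(y-Q_b(u_{b,j})\big)$$
if $x$ belongs to the site $(b,j)$, with the plus sign at the satellite and the minus sign at the base. Put $U:=0$ if $x$ belongs to no site.

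Given the first half, the terms containing $Q_b$ cancel in the mean of $U$. What remains is an average of vertical difference quotients of $f$, and equals $\partial_vf(0)+O(L^\alpha)$. By (3.3), $\mathbb E[U^2;\mathcal A]\lesssim1/p$. The average $\hat D$ of $U$ over the second half therefore satisfies
$$\mathbb E\big[|\hat D-\partial_vf(0)|^2;\mathcal A\big]\lesssim\frac1{mp}+L^{2\alpha}.\tag{3.4}$$
On $\mathcal A^c$ we set $\hat D=0$.

**2. The risk, when $\xi$ is known.** Let $\bar y$ be the first response at a point other than $x^*$, or $0$ if there is none. All such points lie within $2L$ of the origin, and $\sigma\le L$. At $x^*$ we predict $\bar y+\delta\hat D$. By Taylor's theorem and (3.4), the mean square error there is at most a constant times
$$L^2+q^m+\delta^2\Big(\frac1{mp}+\frac{B^2}m+\delta^{2\alpha}\Big).\tag{3.5}$$

At any other atom we predict the mean of the responses observed there, or $\bar y$ if there are none. An atom of mass $\mu$ contributes at most a constant times
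$$\sigma^2/m+\mu(1-\mu)^mL^2+\mu q^m\lesssim L^2/m+\mu q^m$$
to the risk. There are $O(BJ)$ atoms, so (3.1) follows.

**3. The risk, when $\xi$ is unknown.** Let $\psi$ be smooth and supported in $(-1/2,1/2)$, with $\psi(0)=1$. For $a=\pm1$, define on $X$
$$f_{\xi,a}:=a\kappa\Big(v-\sum_{b,j}\xi_{b,j}\,h_j^s\,\psi\Big(\frac{u-u_{b,j}}{h_j}\Big)\Big).\tag{3.6}$$
The bumps have disjoint supports. For a small $\kappa=\kappa(s,d)>0$, this function therefore extends to an element of $F$. It vanishes at anchors and satellites. It equals $-a\kappa\xi_{b,j}h_j^s$ at a base and $a\kappa\delta$ at $x^*$.

Draw $a$ and $\xi$ uniformly. Let $\mathcal E$ be the event that $x^*$ is not sampled and no site is sampled twice. Then
$$\mathbb P(\mathcal E)\ge1-nq-\frac{n^2p^2}{2BJ}\ge\frac12 .$$
Condition on which sites and anchors are sampled. On $\mathcal E$, the observation at a site involves either $\xi_{b,j}$ alone, at the satellite, or $a\xi_{b,j}$ alone, at the base. For both values of $a$, these are independent uniform signs. So on $\mathcal E$ the data are independent of $a$.

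It follows that the error of $A$ at $x^*$ is at least $\kappa\delta$ with probability at least $1/4$. This gives (3.2). $\square$

**Proof of Theorem 3.1:** For (i), take
$$B=1,\quad p=\tfrac14,\quad J=n^2,\quad\delta=m^{-1/(2\alpha)},\quad q=\min\{1/(4n),\ \delta^2/m\}.$$
For small $L$, (3.1) gives $R_m(\rho_\xi,0)\lesssim q\delta^2/m$. Now compare with (3.2).

For (ii), keep these values of $B,p,\delta$, and fix $m=m_0$ so large that the last bound is at most half the right side of (3.2). Choose $q$ so that this half equals $\epsilon$. Then $q\asymp\epsilon$, and $q\le\min\{1/4,\delta^2/m_0\}$ for small $\epsilon$. Take $J=\lceil q^{-2}\rceil$ and $L$ small. Then (3.2) applies to all $n\le1/(4q)$.

For (iii), let $T\ge2$ be an integer and take
$$n=m,\quad J=1,\quad B=2T^2,\quad p=T/m,\quad q=1/(4m),\quad\delta=T^{-1/(2\alpha)},\quad L=\delta T^{-2}.$$
If $\min\{m,1/\sigma\}\ge T^{C}$ for a large constant $C$, the hypotheses of Lemma 3.2 hold and (3.1) is $O(q\delta^2/T)$. Hence $\Pi(m,\sigma)\ge cT$. If no $T\ge2$ is admissible, use $\Pi\ge1$. $\square$

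These measures depend on the sample size. By combining them we obtain a statement about rates of convergence for one fixed distribution.

**Theorem 3.3** *Let $s>1$, $d\ge2$, $\sigma=0$ and $\beta\ge1+1/\alpha$. For every sequence of estimators $A_m$ there are a measure $\rho$ and a function $f\in F$ such that*
$$R_m(\rho,0)\le C(s,d,\beta)\,m^{-\beta-1}\log^2m\qquad\text{for all }m\ge2,$$
*while $\mathbb E\|f-A_m(\mathbf z)\|_{L_2(\rho)}^2\ge m^{-\beta-o(1)}$ along a subsequence.*

**Proof:** Constants may now depend on $\beta$. For each $k\ge k_0$, take a copy of the configuration above with
$$B=1,\qquad J_k=4^k,\qquad\delta_k=2^{-(\beta-1)k/2},\qquad L_k=8^{-(\beta+1)k},$$
translated to $O_k:=(2^{-\sqrt k},0)$. Give mass $2^{-k}$ to its point $x_k^*$, total mass $k^{-2}$ to its sites, and total mass $k^{-2}$ to its anchors. Put the remaining mass at the origin.

Let $r_k:=|O_k-O_{k+1}|/4=2^{-o(k)}$. Choose $k_0$ so large that the origin has mass at least $1/2$ and copy $k$ lies within $r_k$ of $O_k$.

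*Upper bound.* At an observed atom we return the observed value. With probability at least $1-Ce^{-c\sqrt m}$, the first half of the sample contains the origin and all anchors of the copies with $k\le m^{1/4}$. On the later copies we predict $f(0)$, with error $O(2^{-m^{1/8}})$. Both of these contributions to the risk decay faster than any power of $m$.

For $k\le m^{1/4}$, we predict $f(O_k)$ at unobserved site atoms. This contributes at most
$$C\sum_kL_k^2\exp\Big(-\frac m{2k^24^k}\Big)\lesssim\sum_kL_k^2\Big(\frac{k^24^k}m\Big)^{\beta+1}\lesssim m^{-\beta-1}.$$
Given that $x_k^*$ is unobserved, the sample points are independent with law $\rho$ conditioned on $X\setminus\{x_k^*\}$. We apply (3.4) to this law and predict $f(O_k)+\delta_k\hat D$. Since $\delta_k^{2\alpha}\le2^{-k}$, the points $x_k^*$ contribute at most
$$C\sum_k2^{-\beta k}e^{-m2^{-k}}\big(k^2/m+2^{-k}\big)\lesssim m^{-\beta-1}\log^2m .$$
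These bounds hold for every choice of signs.

*Lower bound.* For copy $k$, translate (3.6) to $O_k$ and multiply it by $c\,r_k^{s-1}\chi((\cdot-O_k)/r_k)$. Here $\chi$ is smooth, equals $1$ on the unit ball, and is supported in the open ball of radius $2$. These products have disjoint supports and $C^s$ norms $O(c)$. Their sum $f$ therefore lies in $F$ for small $c$.

Draw all signs independently and let $m=2^{k-2}$. Step 3 shows that, with probability at least $1/4$, the error of $A_m$ at $x_k^*$ is at least $c\kappa r_k^{s-1}\delta_k$. By the reverse Fatou lemma, there is one choice of all the signs for which the conditional probability of this event is at least $1/5$ for infinitely many $k$. For these $k$, the risk is at least $c\,2^{-k}\delta_k^2r_k^{2s-2}=m^{-\beta-o(1)}$. $\square$

## 4 Optimal results for arbitrary measures

We assume again that $s$ is not an integer.

### 4.1 Learning with a known measure

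By §3, the quantity $\mathbb E\omega^2$ can exceed the minimax risk by a factor of order $m$. The right quantity is obtained by replacing the dictionary in (2.4) with the least favorable smooth map into a separable Hilbert space:
$$V_m(\rho,\sigma):=\sup_{\|\Phi\|_s\le1}\ \mathbb E\min_w\Big\{\Big\|\Phi(x_0)-\sum_{i=1}^mw_i\Phi(x_i)\Big\|^2+\sigma^2|w|^2\Big\}.\tag{4.1}$$
For exact data, the minimum is the squared distance from $\Phi(x_0)$ to the span of $\Phi(x_1),\dots,\Phi(x_m)$.

**Theorem 4.1** *Let $s$ be a non-integer. For every $\rho$, $m\ge1$ and $\sigma\ge0$,*
$$\frac{c\,V_m(\rho,\sigma)}{\log(m+1)}\le R_m(\rho,\sigma)\le V_m(\rho,\sigma).$$
*The upper bound remains true if only estimators linear in $y_1,\dots,y_m$ are allowed.*

Gaussian priors are a standard way to prove that linear estimators are nearly optimal; see [13, 20]. The difficulty here is that $F$ is defined by infinitely many constraints, and with exact data arbitrarily fine scales matter. Lemma 2.2 reduces their effective number to $O(m)$.

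**Proof:** For a bounded Borel map $w=w(\mathbf x)$, the linear estimator with these weights has risk
$$\mathcal J(f,w)=\mathbb E[(L_wf)^2+\sigma^2|w|^2].$$
This is convex in $w$. It is continuous on $F$, which is compact under locally uniform convergence. By Fan's minimax theorem [8],
$$\inf_w\max_{f\in F}\mathcal J(f,w)=\max_\mu\inf_w\int\mathcal J(f,w)\,d\mu(f),$$
where $\mu$ ranges over probability measures on $F$.

Given $\mu$, define $\Phi(x)\in L_2(\mu)$ by $\Phi(x)(f)=f(x)$. Then $\|\Phi\|_s\le1$, and the integral equals $\mathbb E[\|L_w\Phi\|^2+\sigma^2|w|^2]$. The infimum over $w$ may be taken inside the expectation: use the minimizer of least norm, replace it by $0$ where it is large, and apply dominated convergence. This proves the upper bound.

For the lower bound, fix $\Phi$ and let $v(\mathbf x)$ denote the minimum in (4.1). Expand $\Phi=\sum a_\nu\varphi_\nu$ as in Lemma 2.1(ii). Let $W=(W_\nu)$ be centered Gaussian with covariances $\langle a_\nu,a_{\nu'}\rangle$, independent of everything else. Then $SW$ has covariance $\langle\Phi(x),\Phi(x')\rangle$.

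Write $W=W'+W''$, where $W'_\nu$ is $W_\nu$ truncated to $[-t,t]$. We have $\mathbb E(W''_\nu)^2\le Ce^{-ct^2}$. Put
$$f:=\frac{S(W'+\zeta)}{t+1}\in F,\qquad f^\circ:=\frac{S(W+\zeta)}{t+1}.$$

Fix $\mathbf x$ and let $Z=\{x_0,\dots,x_m\}$. Each coordinate functional $\tau$ of $T_Z$ satisfies $\sum_\nu|\tau(\varphi_\nu)|\le C$, as one sees by applying Lemmas 2.1(i) and 2.2 to finite sums with signs. Thus $b:=\sum_\nu W''_\nu\,T_Z\varphi_\nu$ converges absolutely almost surely. By Lemma 2.2 and Minkowski's inequality,
$$Sb=SW''\ \text{ on }Z,\qquad\mathbb E\|b\|_{\ell_2}^2\le Cme^{-ct^2}.$$
On $Z$, therefore, $f^\circ$ is obtained from $f$ by translating $\zeta$ by $b$. Take $t=C\sqrt{\log(m+1)}$ and apply (2.6) conditionally on $W$. The laws of $f|_Z$ and $f^\circ|_Z$ then differ by at most $1/4$ in total variation.

Suppose the data are generated by $f^\circ$. Given $\mathbf x$, $\zeta$ and the data, $f^\circ(x_0)$ is Gaussian with variance at least $v(\mathbf x)/(t+1)^2$. Any estimator thus has error at least $\sqrt{v(\mathbf x)}/(2t+2)$ with probability at least $1/2$. When the data are generated by $f$, the same holds with probability at least $1/4$. Hence
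$$R_m(\rho,\sigma)\ge\frac{\mathbb E\,v(\mathbf x)}{16(t+1)^2},$$
and we take the supremum over $\Phi$. $\square$

### 4.2 Estimates in probability with an unknown measure

In [4], least squares is optimal in expectation but not in probability. For exact data and the benchmark used here, the opposite occurs. The probabilities below refer to both the sample and the test point $x_0$.

**Theorem 4.2** *Let $s$ be a non-integer and $\sigma=0$. Let $\rho$ and $m\ge1$ be arbitrary, and let $t\ge0$ and $\epsilon>0$. Suppose that some estimator $A$, which may depend on $\rho$, satisfies*
$$\mathbb P\{|A(\mathbf z)(x_0)-f(x_0)|>t\}\le\epsilon\qquad\text{for all }f\in F.$$
*Then*
$$\mathbb P\{|A^*(\mathbf z)(x_0)-f(x_0)|>Ct/\sqrt\epsilon\}\le4\epsilon\qquad\text{for all }f\in F.$$

The proof rests on the following refinement of the inequality $\omega\lesssim\sqrt m\,\lambda$.

**Lemma 4.3** *If $\sigma=0$, then $\mathbb P\{\omega>u\lambda\}\le Cu^{-2}$ for all $u>0$, uniformly in $\rho$ and $m$.*

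**Proof of Theorem 4.2:** Average the hypothesis over $f=S\zeta$. Lemma 2.4 then gives $\mathbb P\{\lambda>10t\}\le3\epsilon$. The error of $A^*$ is at most $\omega$, so it remains to apply Lemma 4.3 with $u=\sqrt{C/\epsilon}$. $\square$

For the lemma we use extension operators of bounded depth, constructed by Fefferman [9] for $C^K$ and by Luli [17] for Hölder spaces. The statement we need is as follows.

*For every finite $Z\subset\mathbb R^d$ there is a linear operator $E$ from functions on $Z$ to $C^s$ such that $Eg=g$ on $Z$ and $\|E(f|_Z)\|_s\le C\|f\|_s$. For each $x$, the functional $g\mapsto Eg(x)$ involves at most $C$ of the values of $g$.*

The last property passes to derivatives of order at most $K$. Such a derivative is a limit of difference quotients, each involving boundedly many values of $g$, and $Z$ has only finitely many subsets.

**Proof of Lemma 4.3:** Let $Z=\{x_0,\dots,x_m\}$. Let $\omega_i$ and $\lambda_i$ be the values of $\omega$ and $\lambda$ when $x_i$ is the test point and the other $m$ points are the sample. If $x_i$ occurs twice, then $\omega_i=0$.

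Otherwise, let $e_i$ be the indicator of $x_i$ on $Z$, and let $n_i$ be the number of nonzero coordinates of $T_ZEe_i$. By (2.3), $\omega_ie_i$ is the restriction of a function in $F$. Hence $a=\omega_iT_ZEe_i$ has bounded entries, and $Sa=\omega_ie_i$ on $Z$. By (2.5),
$$\omega_i\le C\sqrt{n_i}\,\lambda_i .$$

The map $T_ZE$ has $O(m)$ coordinates, and each involves $O(1)$ values of its argument. Therefore $\sum_in_i\lesssim m$, and at most $Cm/u^2$ indices satisfy $\omega_i>u\lambda_i$. The lemma follows because $x_0,\dots,x_m$ are exchangeable. $\square$

**Remark 4.4** For $s>1$ and $d\ge2$, no universal algorithm can improve the order $\epsilon^{-1/2}$ in Theorem 4.2 uniformly in $m$. Take the parameters of Theorem 3.1(i) with $n=m$ large, but with $q=1/(4m)$, and let $\epsilon=q/20$. By (3.5) and Chebyshev's inequality, the hypothesis of Theorem 4.2 holds for every $\rho_\xi$ with $t=C\delta/\sqrt m$. By Step 3 of Lemma 3.2, any one estimator has error at least $\kappa\delta\asymp t/\sqrt\epsilon$ with probability at least $5\epsilon$, for some $\xi$ and $a$.

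## References

[1] B. Bauer, L. Devroye, M. Kohler, A. Krzyżak and H. Walk, Nonparametric estimation of a function from noiseless observations at random points, *J. Multivariate Anal.* 160 (2017).

[2] P. Binev, A. Bonito, R. DeVore and G. Petrova, Optimal learning, arXiv:2203.15994.

[3] P. Binev, A. Cohen, W. Dahmen, R. DeVore and V. Temlyakov, Universal algorithms for learning theory. Part I: piecewise constant functions, *J. Mach. Learn. Res.* 6 (2005).

[4] P. Binev, A. Cohen, W. Dahmen and R. DeVore, Universal algorithms for learning theory. Part II: piecewise polynomial functions, *Constr. Approx.* 26 (2007).

[5] P. Callahan and S. R. Kosaraju, A decomposition of multidimensional point sets with applications to $k$-nearest-neighbors and $n$-body potential fields, *J. ACM* 42 (1995).

[6] R. DeVore, R. Nowak, R. Parhi, G. Petrova and J. Siegel, Optimal recovery meets minimax estimation, arXiv:2502.17671.

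[7] D. Donoho, Statistical estimation and optimal recovery, *Ann. Statist.* 22 (1994).

[8] K. Fan, Minimax theorems, *Proc. Nat. Acad. Sci. USA* 39 (1953).

[9] C. Fefferman, Interpolation and extrapolation of smooth functions by linear operators, *Rev. Mat. Iberoamericana* 21 (2005).

[10] C. Fefferman and B. Klartag, Fitting a $C^m$-smooth function to data I, *Ann. of Math.* 169 (2009).

[11] S. Gaïffas, Convergence rates for pointwise curve estimation with a degenerate design, arXiv:math/0410354.

[12] A. Golovnev, D. Pál and B. Szörényi, The information-theoretic value of unlabeled data in semi-supervised learning, *Proc. ICML* (2019).

[13] A. Juditsky and A. Nemirovski, Near-optimality of linear recovery in Gaussian observation scheme under $\|\cdot\|_2^2$-loss, *Ann. Statist.* 46 (2018).

[14] M. Kohler and A. Krzyżak, Optimal global rates of convergence for interpolation problems with random design, *Statist. Probab. Lett.* 83 (2013).

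[15] S. Kpotufe, $k$-NN regression adapts to local intrinsic dimension, arXiv:1110.4300.

[16] D. Krieg and M. Sonnleitner, Random points are optimal for the approximation of Sobolev functions, *IMA J. Numer. Anal.* 44 (2024).

[17] G. K. Luli, $C^{m,\omega}$ extension by bounded-depth linear operators, *Adv. Math.* 224 (2010).

[18] W. Mou, P. Ding, M. Wainwright and P. Bartlett, Kernel-based off-policy estimation without overlap: instance optimality beyond semiparametric efficiency, arXiv:2301.06240.

[19] J. Mourtada, T. Vaškevičius and N. Zhivotovskiy, Distribution-free robust linear regression, arXiv:2102.12919.

[20] R. Pathak, M. Wainwright and L. Xiao, Noisy recovery from random linear observations: sharp minimax rates under elliptical constraints, *Ann. Statist.* 52 (2024).

[21] J. Robins and Y. Ritov, Toward a curse of dimensionality appropriate (CODA) asymptotic theory for semi-parametric models, *Stat. Med.* 16 (1997).

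[22] P. Zamolodtchikov, A minimax theory of nonparametric regression under covariate shift, arXiv:2603.05897.
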